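# Identification Problem for the Logistic AR(1) Dropout Model under Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic AR(1) model for repeated binary responses with non-ignorable dropout is not identifiable. Morikawa and Kano (2014) asked what condition gives identifiability when coefficients are constrained to be equal over time. We answer this for the model without covariates and for every set of constraints equating the same coefficient at different waves. The model is identifiable at almost every parameter value if and only if a graph drawn from the constraints satisfies two elementary conditions. At a specified parameter value the problem is different. It is solvable in polynomial time if the serial coefficient of the response is never constrained, or if no other coefficient is. Allowing constraints on that coefficient and any one other makes it coNP-hard, even when only consecutive waves are tied and the Fisher information is nonsingular. In data from a contraceptive trial, a natural constraint gives two exact maximum likelihood estimates with different interpretations.

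**Keywords:** Binary data, Dropout, Equality constraints, Identifiability, Not missing at random.

## 1. Introduction

Subjects often leave a longitudinal study for reasons related to the response that would have been measured next. In the trial of depot medroxyprogesterone acetate (DMPA) reported by Machin et al. (1988), amenorrhea was recorded in four periods, and more than a third of the women did not complete them. Following Diggle and Kenward (1994), one may let the probability of dropout depend on the previous and the current response. The observed data may then fail to determine the parameters.

Morikawa and Kano (2014) studied this problem for binary transition models. When each wave has its own parameters, they showed that identifiability can be checked one wave at a time. They also showed that the logistic AR(1) model fails the check, and that a second lag with a nonzero coefficient repairs it from the third wave on. A common alternative is to make some coefficients equal over time, as in Molenberghs et al. (1997). Such constraints couple the waves, and Morikawa and Kano left the corresponding condition open.

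Other work obtains identification from conditional independence or instruments (Ma, Geng and Hu, 2003; Nabi, Bhattacharya and Shpitser, 2020; Beppu and Morikawa, 2023; Wang, Liu and Luo, 2026), or from the shape of a continuous distribution (Miao, Ding and Geng, 2016). These results do not cover equalities between waves. Zubia and Jansen (2026) proved coNP-hardness of identifiability problems for hidden Markov models. In our model there is no hidden chain, and only the response at the time of dropout matters for identification.

This paper determines how far an easy check extends to equality constraints in the logistic AR(1) model without covariates. Theorem 2.1 gives a necessary and sufficient graphical condition for global identifiability almost everywhere. Theorem 2.2 shows for which kinds of constraints a check at a specified true value, which is how Morikawa and Kano define identifiability, can be efficient, assuming P ≠ NP. Corollary 2.1 lists the number of waves needed for each of the 32 ways of holding coefficients constant throughout a study.

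Several ideas are borrowed. Indexing equivalent models by the coefficient of the current response is standard in sensitivity analysis (Scharfstein, Rotnitzky and Robins, 1999). Multipliers on cycles come from gain graphs (Zaslavsky, 1991). Partial reflections and linear dependencies among differentiated constraints are tools of rigidity theory (Hendrickson, 1992; Connelly, 2005), and encoding a hard problem by reflections of a line goes back to Saxe (1979).

Throughout, $Y_1,\dots,Y_T$ are binary responses and $M_t=1$ means that $Y_t$ is missing. Dropout is monotone and $M_1=0$.

## 2. Identification Problem

In the logistic AR(1) model, the responses form a Markov chain, dropout at time $t$ depends on them only through $(Y_{t-1},Y_t)$, and for $t=2,\dots,T$,

$$
\begin{aligned}
P(Y_t=1\mid y_{t-1})&=\operatorname{expit}(\theta_{t0}+\theta_{t,t-1}y_{t-1}),\\
P(M_t=1\mid M_{t-1}=0,y_{t-1},y_t)&=\operatorname{expit}(\tau_{t0}+\tau_{t,t-1}y_{t-1}+\tau_{tt}y_t).
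\end{aligned}
$$

The probability $P(Y_1=1)\in(0,1)$ is always identified, and we omit it. Each wave has five positive parameters,

$$
a=e^{\theta_{t0}},\qquad c=e^{\theta_{t,t-1}},\qquad b=e^{\tau_{t0}},\qquad d=e^{\tau_{t,t-1}},\qquad g=e^{\tau_{tt}}.
$$

We call these letters *types*. A *constraint* equates parameters of the same type at two waves, which are then said to *share* that parameter. Let $\xi$ be the vector of free parameters left by a set of constraints.

**Definition 1.** Two values of $\xi$ are *equivalent* if they give the same distribution of the observed data. The model is *identifiable at* $\xi$ if no other value is equivalent to $\xi$. "Almost every" refers to Lebesgue measure on the free parameters.

The observed distribution determines, and is determined by, the probabilities

$$f_t(y\mid x)=P(Y_t=y,M_t=0\mid Y_{t-1}=x,M_{t-1}=0)$$

(Morikawa and Kano, 2014, Lemma 2.1). Fix a wave and put $A_0=a$, $A_1=ac$, $B_0=b$, $B_1=bd$. Then

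$$
m_x:=\frac1{f(0\mid x)}-1=A_x+B_x+A_xB_x,\qquad
n_x:=\frac1{f(1\mid x)}-1=\frac{1+gB_x(1+A_x)}{A_x}.
$$

We also write

$$N_x=1+gm_x,\qquad q_x=A_x(1+B_x)/N_x\in(0,1/g).$$

**Lemma 2.1.** *Given $m_x,n_x>0$ with $m_xn_x>1$ for $x=0,1$, every $g>0$ corresponds to exactly one parameter value of the wave, namely*

$$
A_x=\frac{1+m_xg}{n_x+g},\qquad B_x=\frac{m_xn_x-1}{n_x+1+(m_x+1)g}.\tag{2.1}
$$

*If $g$ is replaced by $\tilde g=g+\delta>0$, the product $(1+A_x)(1+B_x)$ is unchanged, and*

$$
\tilde B_x=\frac{B_x}{1+q_x\delta},\qquad
\frac{\tilde A_x}{A_x}=1+\frac{\delta}{g+r_x},\qquad
r_x:=\frac{1+A_x\tilde g}{B_x(1+A_x)}.\tag{2.2}
$$

*Proof.* Substituting $B_x(1+A_x)=m_x-A_x$ into $n_x$ gives (2.1). The product equals $1+m_x$. Taking ratios in (2.1) and using $n_x+g=N_x/A_x$ gives (2.2). ∎

We measure the change in a wave by $\delta$ and by

$$
\phi=\log\frac{1+\tilde a}{1+a}=\log\frac{1+b}{1+\tilde b},\qquad
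\psi_c=\log\frac{\tilde c}{c},\qquad
\psi_d=\log\frac{\tilde d}{d}=\log\frac{1+q_0\delta}{1+q_1\delta}.
$$

Define

$$
\begin{aligned}
P&=(1+b)(1+bdg)-c(1+bd)(1+bg),\\
Q(s)&=d(1+ac)(1+as)-(1+a)(1+acs),\qquad Q=Q(g).
\end{aligned}
$$

By (2.2), the derivatives in $\delta$ at zero are

$$
\phi'=\frac{ab}{N_0},\qquad \psi_d'=q_0-q_1=\frac{aP}{N_0N_1},\qquad \psi_c'=\frac{bQ}{N_0N_1}.\tag{2.3}
$$

For $\delta\ne0$, put $X=1/\delta+q_0$. Then

$$
\frac1{e^\phi-1}=\frac{N_0}{ab\,\delta}+\frac1b,\qquad
\frac1{1-e^{-\phi}}=\frac{N_0}{ab}X,\qquad
\frac1{1-e^{-\psi_d}}=\frac{X}{q_0-q_1}.\tag{2.4}
$$

The last formula needs $P\neq0$; if $P=0$, then $\psi_d\equiv0$. Comparing $r_0$ with $r_1$ gives

$$
\operatorname{sign}\psi_c=\operatorname{sign}\{\delta\,Q(\tilde g)\}.\tag{2.5}
$$

### 2.1. Identifiability at Almost Every Value

Waves sharing all five parameters are counted as one wave. A *row* is a triple $(a,b,g)$ of free parameters used by some wave; it governs the transitions from $Y_{t-1}=0$. A *block* is a class of rows under the equivalence relation generated by sharing $a$ or sharing $b$.

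**Definition 2.** The *constraint graph* $G$ has one vertex for each wave, each row, each block, and each free parameter of type $c$, $d$ or $g$. A wave is joined to its row, its $c$ and its $d$. A row is joined to its block and its $g$.

A cycle of $G$ is *safe* if it is of one of the following kinds.

- **(S1)** It has no $c$-vertex and no $g$-vertex.
- **(S2)** It has no wave, and at each of its blocks the two neighbouring rows share $b$.
- **(S3)** It is a four-cycle row–block–row–$g$ whose rows share $a$.
- **(S4)** It is a four-cycle row–wave–$c$–wave.

**Theorem 2.1.** *Consider the logistic AR(1) model without covariates, under any set of constraints.*

*(i) If some component of $G$ is a tree, almost every $\xi$ lies on a curve of equivalent values. Otherwise the Fisher information is nonsingular at almost every $\xi$.*

*(ii) The model is identifiable at almost every $\xi$ if and only if both of the following hold.*

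- ***(C1)*** *No edge between a wave and its $c$-vertex is a bridge whose removal leaves that wave in a tree.*
- ***(C2)*** *In every component with exactly one cycle, that cycle is safe.*

*If either condition fails, the model is unidentifiable on a nonempty open set.*

We prepare the proof with three lemmas. A *displacement* assigns a number $\Delta_v$ to each vertex $v$, subject to one equation per edge:

- A wave, its row and its $g$-vertex carry the same number $\delta>-g$.
- The block of a row carries that row's $\phi(\delta)$.
- The $c$- and $d$-vertices of a wave carry its $\psi_c(\delta)$ and $\psi_d(\delta)$.

**Lemma 2.2.** *The values equivalent to $\xi$ correspond one-to-one to the displacements, with $\xi$ itself corresponding to zero. The Fisher information is nonsingular if and only if the edge equations, linearized at zero, have only the zero solution.*

*Proof.* By Lemma 2.1, an equivalent value is a choice of $\delta$ at each wave that preserves the constraints. A constraint of type $g$, $c$ or $d$ is preserved exactly when the two waves have the same $\delta$, $\psi_c$ or $\psi_d$, respectively. One of type $a$ or $b$ is preserved exactly when they have the same $\phi$. These are the edge equations. Since $(m_0,n_0,m_1,n_1,g)$ are smooth coordinates for a wave, the same argument applies to the kernel of the differential of $\xi\mapsto(f_t)$. This kernel is the null space of the information. ∎

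Following the linearized equations around an oriented cycle multiplies the starting value by a product of slopes (2.3) and their reciprocals. Call this product the *multiplier* $\mu$ of the cycle.

**Lemma 2.3.** *No multiplier is identically one.*

*Proof.* The polynomials $N_0,N_1,P,Q$ are irreducible, because each has degree one in some variable, with coprime coefficients. They involve exactly the variables $(a,b,g)$, $(a,b,c,d,g)$, $(b,c,d,g)$ and $(a,c,d,g)$, respectively.

If the cycle contains a wave–row edge, the factor $N_1$ of that wave occurs once and cannot cancel. If it contains no wave, the factor $N_0$ of any of its rows cannot cancel.

Otherwise $\mu$ is a product of factors $(aP/bQ)^{\pm1}$, one per wave. The $P$ of a wave can cancel only against a wave sharing $b,c,d,g$, and then the cycle has just these two waves. Their factors $Q$ cancel only if they also share $a$, which would make them the same wave. ∎

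Call $\xi$ *generic* if all of the following hold: its coordinates are distinct and different from one; $PQ\ne0$ at every wave; every multiplier differs from one; and two rows have equal $m_0$ only if they share both $a$ and $b$. The other values lie in a proper algebraic set.

**Lemma 2.4.** *At a generic $\xi$, every displacement vanishes on every safe cycle.*

*Proof.* In cases (S1) and (S2), either all vertices of the cycle carry zero or none does. Suppose none does.

In case (S1), (2.4) shows that one turn of the cycle multiplies $X$ by $1/\mu\neq1$. Hence $X=0$ and $\delta=-1/q_0<-g$, which is impossible. In case (S2), one turn multiplies $1/\delta$ by $1/\mu\ne1$, which is also impossible.

In case (S3), the two rows have the same $A_0,g,\delta$ and $\tilde A_0$, but different $B_0$. By (2.2), $\delta=0$. Case (S4) is the same with $A_1$ and $B_1$. ∎

*Proof of Theorem 2.1.* At a generic point all slopes are nonzero. On a tree, any small value at one vertex therefore extends to a displacement. On a component containing a cycle, $\mu\ne1$ forces the linearized solution to vanish. This proves (i). Necessity in (ii), with the open set, is proved in Appendix A, and sufficiency in Appendix B. ∎

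### 2.2. Identifiability at a Given Value

Fix a set $K$ of types. The problem $\mathrm{ID}(K)$ takes as input $T$, constraints with types in $K$, and positive rational values $\xi^*$ of the free parameters. It asks whether the model is identifiable at $\xi^*$.

**Theorem 2.2.**

*(i) If $c\notin K$ or $K=\{c\}$, then $\mathrm{ID}(K)$ is solvable in polynomial time.*

*(ii) For every other $K$, the problem is coNP-hard. This remains true when all constraints join consecutive waves and the Fisher information at $\xi^*$ is nonsingular.*

*Proof of (i).* Suppose $c\notin K$. The $c$-vertices are leaves and can be deleted. If a wave has $P=0$, delete its $d$-edge and record that the $d$-vertex must carry zero.

In each remaining component, a displacement vanishes everywhere or nowhere. A component with a recorded vertex vanishes. In any other component, (2.4) makes the nonzero solutions affine functions of a single unknown $1/\delta$ along a spanning tree. The coefficients are rational and of polynomial size.

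The remaining edges give linear equations in this unknown. If they have no solution, the component vanishes. If they have one, check that $1/\delta\notin[-1/g,0]$ at every row. If they hold identically, every sufficiently large value is admissible.

Now suppose $K=\{c\}$, and consider each class of waves sharing $c$. Each $\psi_c$ is continuous on an interval and vanishes at $\delta=0$. So a nonzero displacement exists exactly in three cases: some $\psi_c$ has a second zero, or all of them take positive values, or all of them take negative values. By (2.5), this is decided by the signs of the polynomials $(s-g)Q(s)$, of degree at most two, on $s>0$.

*Proof of (ii).* Choose $j\in K\setminus\{c\}$. We reduce from EXACT COVER, which is NP-complete (Karp, 1972). Given nonempty subsets $E_1,\dots,E_r$ of a finite set, it asks whether some of them partition that set.

*Step 1: a reflecting wave.* For rational $\kappa\in(0,1)$ we specify a wave through $(m_0,n_0,m_1,n_1)$, together with a coordinate $z$ on its curve (2.1). Write $s=z+\kappa/z$.

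If $j\in\{a,b,g\}$, take $(2,2,2/\kappa,2\kappa)$ and $z=g$. Then

$$
a=\frac{1+2z}{2+z},\qquad b=\frac1{1+z},\qquad c=\frac{2s+\kappa+4}{\kappa(2s+4\kappa+1)}.\tag{2.6}
$$

If $j=d$, put $v=\kappa/(6-\kappa)$ and take

$$\Big(\frac{1+v}{1-v},\ \frac{2-v}{v},\ \frac{1+v}{2-v},\ \frac{3-v}{v}\Big),\qquad z=v(g-1).$$

Then

$$
d=\frac{1+z}{2+z},\qquad c=\frac{1-v}{2-v}\cdot\frac{(z+\kappa/2)(z+2)}{(z+\kappa/3)(z+3)}.
$$

In both cases every $z>0$ is admissible, and the parameter of type $j$ is a strictly monotone function of $z$ that does not involve $\kappa$. Also, $c$ is a nonconstant fractional linear function of $s$. Hence two copies of the wave that share $c$ have coordinates related by $z'\in\{z,\kappa/z\}$. We take $z=1$ as the true value.

*Step 2: an anchor.* An anchor is a pair of waves sharing $c$ and $j$ that admits only the zero displacement.

If $j\in\{a,b,g\}$, take $(2,2,2,2)$ and $(2,2,3,3)$, both with true $g=1$. Sharing $j$ forces a common $\tilde g$. Sharing $c$ then gives

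$$\frac{1+2\tilde g}{2+\tilde g}=\frac{1+3\tilde g}{3+\tilde g},$$

that is, $\tilde g^2=1$.

If $j=d$, take the true values $a=b=c=1$ and $d=2/3$, with $g=1$ in the first wave and $g=2$ in the second. The first has $P=0$ and the second has $P\ne0$, so sharing $d$ fixes the second. In the first, $Q(s)=-\tfrac23(1+s)$, so sharing $c$ fixes it by (2.5).

In both cases the linearized equations also have only the zero solution. The true value of $j$ agrees with that of Step 1.

*Step 3: a chain.* Let $\ell_1,\dots,\ell_L$ be squarefree integers greater than one. Arrange in time an anchor, then $L$ pairs of reflecting waves, then another anchor. The two waves of pair $i$ have $\kappa=1/\ell_i$ and share $c$. The last wave of each of these groups shares $j$ with the first wave of the next group.

The equivalent values correspond to the sequences with

$$
z_0=z_L=1,\qquad z_i\in\{z_{i-1},\ 1/(\ell_iz_{i-1})\}.
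$$

The two choices always differ, because $\ell_i$ is not a rational square. So the equivalent values other than $\xi^*$ correspond to the nonempty subsequences satisfying

$$
\ell_{i_1}\ell_{i_2}^{-1}\ell_{i_3}\ell_{i_4}^{-1}\cdots=1.\tag{2.7}
$$

At $z=1$, both $c$ and $j$ have nonzero derivatives. The linearized solution thus vanishes along the whole chain, and the information is nonsingular.

*Step 4: the integers.* Give each element of the ground set its own prime. Let $\pi_i$ be the product of the primes of $E_i$, and let $\pi$ be the product of all these primes. Take further primes $p_1,\dots,p_{2r-1}$, put $p_0=p_{2r}=1$, and write $u_i=p_{i-1}p_i$. The list $(\ell_i)$ consists of $2r$ slots:

$$
(u_1\pi_1,\,u_1),\ (u_2),\ (u_3\pi_2,\,u_3),\ (u_4),\ \dots,\ (u_{2r-1}\pi_r,\,u_{2r-1}),\ (u_{2r}\pi).
$$

Given a solution of (2.7), let $\sigma_i$ be the sum of the exponents used in slot $i$. The prime $p_i$ gives $\sigma_i+\sigma_{i+1}=0$, and $\sigma_1\in\{0,1\}$.

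If $\sigma_1=0$, each slot that is used contributes both of its entries, with exponents $+1,-1$. The product is then a nonempty product of the $\pi_i$, which exceeds one.

Hence $\sigma_1=1$, and exactly one entry is used from every slot. Equation (2.7) becomes $\prod_{i\in I}\pi_i=\pi$, where $I$ records the choices of $u_{2i-1}\pi_i$. This says that $(E_i)_{i\in I}$ is an exact cover. Conversely, each exact cover gives such a subsequence.

The construction has $T=6r+5$ and takes polynomial time. The number of other values equivalent to $\xi^*$ is exactly the number of exact covers. ∎

### 2.3. Examples of Identifiable Models

**Corollary 2.1.** *Let the types in $K$ be constant over all waves, and let the other types be unconstrained. The following table states exactly when the model is identifiable almost everywhere.*

| Constant types $K$ | Identifiable almost everywhere |
|---|---|
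| none; any single type; $\{a,b\}$; $\{a,b,g\}$; all five | for no $T$ |
| $\{d,g\}$, $\{a,c\}$, $\{b,c\}$, $\{c,d\}$, $\{c,g\}$, $\{a,b,c\}$ | if and only if $T\ge4$ |
| the other 17 sets | if and only if $T\ge3$ |

*Proof.* If all five types are constant, $G$ is a tree. Otherwise the $T-1$ waves are distinct and meet at the following junctions:

- at a common row, if $\{a,b,g\}\subset K$;
- failing that, at a common block if $a$ or $b$ is in $K$, and at a common $g$ if $g\in K$;
- at a common $c$ if $c\in K$, and at a common $d$ if $d\in K$.

With at most one junction, or with $T=2$, the graph is a forest. With $k\ge2$ junctions and $T\ge3$, it is connected, satisfies (C1), and has $(k-1)(T-2)$ independent cycles. So (C2) matters only when $k=2$ and $T=3$. Comparison with (S1)–(S4) gives the six sets of the second line. ∎

In particular, the constraint $\tau_{22}=\dots=\tau_{TT}$ mentioned by Morikawa and Kano does not suffice, however long the study is. A common dropout mechanism, $K=\{b,d,g\}$, needs three waves. Common dropout slopes with free intercepts, $K=\{d,g\}$, need four.

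## 3. Real Data Analysis

The case $K=\{d,g\}$, $T=3$ produces two estimates in the DMPA data. The first three periods of the 100 mg arm give the following counts (Morikawa and Kano, 2014, Table 1).

| $t$ | $Y_{t-1}$ | $Y_t=0$ | $Y_t=1$ | dropout |
|---|---|---|---|---|
| 2 | 0 | 322 | 71 | 76 |
| 2 | 1 | 30 | 54 | 23 |
| 3 | 0 | 226 | 80 | 46 |
| 3 | 1 | 24 | 79 | 22 |

Apart from the factor for $Y_1$, the AR(1) likelihood is a product of four multinomial likelihoods. A parameter value reproducing these proportions is therefore a global maximizer. By (2.1), such a value with common $d$ and $g$ exists exactly when

$$
\frac{23(322+71g)}{76(30+54g)}=\frac{22(226+80g)}{46(24+79g)},
$$

and $d$ is then the common value of the two sides. The equation reduces to

$$644359\,g^2-2149174\,g+1579968=0,$$

which has two positive roots.

| | $\tau_{21}=\tau_{32}$ | $\tau_{22}=\tau_{33}$ |
|---|---|---|
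| first estimate | 0.306 | 0.090 |
| second estimate | −0.037 | 0.807 |

The first estimate is close to missing at random. The second attributes dropout almost entirely to the unobserved current response. The likelihoods are equal and both roots are simple, so each estimate has finite standard errors. This illustrates the ambiguity; we do not claim that AR(1) is the best model for the trial.

## 4. Conclusions and Discussion

For the logistic AR(1) model without covariates, identifiability almost everywhere can be read from the constraint graph before data are collected. At a specified value, an efficient exact check exists in the cases of Theorem 2.2(i) and, unless P = NP, in no others. A nonsingular information matrix does not settle the question.

The exceptional values in Theorem 2.1 deserve attention in practice. If all waves have the same true coefficients, they can move together along (2.1), and no constraints of our kind identify the model. Identification comes from holding some coefficients fixed while others really change.

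We have not treated constraints between different types, covariates, or marginal and hybrid models.

## Appendix A: Proof of Necessity in Theorem 2.1(ii)

### A.1. Failure of (C1)

Give every wave the value (2.6) with $\kappa=1/2$ and $g=1$. At $\tilde g=1/2$ we have $\psi_c=0$, and the derivatives of $\phi,\psi_c,\psi_d$ are all nonzero. For $\psi_d$ this follows from $B_0=1/(1+g)$ and $B_1=3/(2+5g)$.

Put $\delta=-1/2$ on the tree cut off by the bridge, and zero elsewhere. This is a displacement. Apply the implicit function theorem to the bridge and then successively to the edges of the tree. A nonzero displacement persists for all nearby $\xi$.

### A.2. Failure of (C2)

Let a component have a single cycle, which is not safe. We find a point $\xi^\circ$, with every $g\ne1$, near which the cycle's equations reduce to one analytic equation $F(\delta;\xi)=0$ satisfying

$$
F(0;\xi)=0,\qquad \partial_\delta F(0;\xi^\circ)=0,\qquad \partial_\delta^2F(0;\xi^\circ)\ne0.\tag{A.1}
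$$

Then $F/\delta$ has a root $\delta(\xi)$ tending to zero as $\xi\to\xi^\circ$. The root is nonzero at generic $\xi$, because $\mu\neq1$ there.

This solution extends to the trees attached to the cycle, provided that $PQ\ne0$ at the waves off the cycle. To arrange this, visit those waves in order of distance from the cycle. Each has a $c$- or $d$-vertex farther out, whose value is still free. When $g\ne1$, neither $P$ nor $Q$ vanishes identically in $c$ alone or in $d$ alone. So (A.1) gives the required open set.

Below, the claims that a parameter occurs nowhere else on the cycle all follow from the absence of a second cycle.

**Case 1: the cycle has a $c$-vertex.** Let $w,w'$ be its neighbours on the cycle. We first make $Q=0$ at both.

- If a wave continues along the cycle to its row, its $d$ occurs nowhere else, and we solve $Q=0$ for $d$.
- If it continues to its $d$-vertex, its $a,b,g$ occur nowhere else. At $d=1$ we have $Q=a(1-c)(g-1)$. For $c\neq1$ and $d\ne1$ near one, we can therefore solve $Q=0$ for $g$, with $g\neq 1$. We take $b$ small, so that $P\ne0$.

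Choose the other parameters so that the remaining slopes on the cycle are nonzero. The rest of the cycle gives $\delta_{w'}=\nu\delta_w+O(\delta_w^2)$ with $\nu\ne0$. When $Q=0$, (2.2) gives $\psi_c=C\delta^2+O(\delta^3)$, where

$$
C=\frac{r}{(g+r)^2}\cdot\frac{a(1-c)}{(1+ag)(1+acg)},\qquad r=\frac{1+ag}{b(1+a)}.
$$

Let $F$ be the difference of the two functions $\psi_c$. Then (A.1) holds if $C_w\ne\nu^2C_{w'}$.

Suppose one of the waves, say $w$, continues to its $d$-vertex. Let its $b$ tend to zero. Then $C_w\to0$, while $\nu$ has a nonzero limit and $C_{w'}\neq0$ is fixed.

Otherwise both continue to rows, with parameters $(a,b,g)$ and $(a',b',g')$. The rows differ, since the cycle is not (S4). They do not share both $a$ and $g$, since that would give a second cycle. So we may take $ag\ne a'g'$. Then $C_w/C_{w'}$ is a constant times $(1+a'g'c)/(1+agc)$, which varies with $c$, whereas $\nu$ does not. A suitable $c$ gives (A.1).

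In the two remaining cases, (2.4) shows that one turn of the cycle acts as

$$1/\delta\mapsto\mu^{-1}/\delta+\beta.$$

For (A.1) it suffices to obtain $\mu=1$ and $\beta\ne0$.

**Case 2: no $c$-vertex, but some $d$-vertex.** The cycle has a $g$-vertex, as it is not (S1). Deleting its waves and $d$-vertices leaves paths with disjoint sets of parameters.

A passage through a $d$-vertex multiplies $X$ by a ratio of two values of $q_0-q_1$. The parameters $c$ of the two waves occur nowhere else, and $q_1$ runs through $(0,1/g)$ as $c$ varies. The ratio can thus be any nonzero number, and we use it to make $\mu=1$.

Select a path containing a $g$-vertex. Give all rows on the other paths identical values, so that those paths leave $X$ unchanged. Let $R$ be the row just before the first $g$-vertex of the selected path. The value $X=0$ at the start of the path reaches $R$ as $1/\delta=-q_0(R)$, which varies with the $a$ of $R$. The later maps on the path are invertible and do not involve that parameter. For a suitable value of it, the path does not map $X=0$ to $X=0$. Hence $\beta\ne0$.

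**Case 3: no wave.** Blocks and $g$-vertices alternate between the rows. Since the cycle is not (S2), two rows $R,R'$ adjacent to one block do not share $b$. Set every $g=2$. At each other block, give the two rows equal values of $(a,b)$. By (2.4), $\beta\ne0$ whenever $R$ and $R'$ have different values of $b$.

If $R,R'$ do not share $a$, give them the values $(a,b)$ and $(b,a)$ with $a\ne b$. Since $ab/N_0$ is symmetric, $\mu=1$.

If they share $a$, there is another block on the cycle, since it is not (S3). Start with equal values of $b$, so that $\mu=1$. Let $R''$ be the row following $R'$ across a $g$-vertex, and choose $m_0(R'')\neq m_0(R')$. The multiplier depends on this $g$ through the ratio of $1+gm_0(R'')$ and $1+gm_0(R')$, which has nonzero derivative. By the implicit function theorem, we can separate the two values of $b$ while keeping $\mu=1$. ∎

## Appendix B: Proof of Sufficiency in Theorem 2.1(ii)

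### B.1. Two facts about one wave

**Lemma B.1.** *Suppose $c\ne1$, $g\ne1$ and $PQ\ne0$. As $b$ varies over an interval with $a,c,d,g$ fixed, no continuous choice of $\delta(b)\ne0$ keeps both $\psi_c$ and $\psi_d$ constant.*

*Proof.* Suppose one does, and put $\lambda=e^{\psi_d}$. Then $\lambda\ne1$ and

$$\delta\,(q_0-\lambda q_1)=\lambda-1.$$

Hence

$$
\tilde B_1=B_1\frac{q_0-\lambda q_1}{q_0-q_1},\qquad \tilde B_0=B_0\frac{q_0-\lambda q_1}{\lambda(q_0-q_1)}.
$$

These are rational functions of $b$. They vanish at $b=0$, where $q_0\ne q_1$ because $c\ne1$. Since $(1+A_x)(1+B_x)$ is preserved, the rational function $\tilde c/c$ equals one at $b=0$. It is constant, so $\psi_c=0$.

By (2.5), $Q(\tilde g)=0$. The affine function $Q(\cdot)$ is not zero and does not involve $b$. Thus $\delta$ is constant, and so is $q_0-\lambda q_1$. But for $g\ne1$, each $q_x$ has exactly one pole in $b$, at $N_x=0$. The two poles coincide only if $Q=0$. This is a contradiction. ∎

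**Lemma B.2.** *The Jacobian $J=\det\partial(\psi_c,\psi_d)/\partial(a,b)$, taken at fixed $c,d,g,\delta$, is a nonzero rational function of $(a,b,c,d,g,\delta)$.*

*Proof.* At $b=0$, (2.2) gives

$$
\partial_a\psi_c=0,\qquad
\partial_b\psi_c=\frac{\delta\,Q(\tilde g)}{(1+a\tilde g)(1+ac\tilde g)},\qquad
\psi_d=\log\frac{(1+a\tilde g)(1+acg)}{(1+ag)(1+ac\tilde g)}.
$$

Neither $\partial_b\psi_c$ nor $\partial_a\psi_d$ is identically zero. ∎

### B.2. Differentiating a second solution

Assume (C1) and (C2), and suppose that the unidentifiable values have positive measure. Equivalence is a semialgebraic relation. A semialgebraic set of positive measure has interior, a semialgebraic relation admits a semialgebraic selection, and such a selection is analytic on a dense open subset (Bochnak, Coste and Roy, 1998). So there is an analytic map $\xi\mapsto\tilde\xi\ne\xi$ on an open set $U$ of generic points, with $\tilde\xi$ equivalent to $\xi$.

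By (C1), every component has a cycle. The observed probabilities therefore have injective differential on $U$, and the chain rule shows that $\xi\mapsto\tilde\xi$ is a local diffeomorphism. After shrinking $U$, we may assume that $\tilde\xi$ is generic too, and that each $\Delta_v$ is identically zero or nowhere zero. In the latter case we call $v$ *moved*.

By (2.4), an edge can join a moved vertex to an unmoved one only if it joins a moved wave to an unmoved $c$-vertex. Call such an edge a *half-edge*. From now on, only moved vertices are counted, and half-edges count as edges.

**Claim.** *No set of edges has more members than the vertices it touches.*

The claim implies the theorem. Take a component of the moved vertices. If it has a half-edge, it must be a tree with exactly one half-edge, contrary to (C1). If it has none, it is a whole component of $G$ with at most one cycle. That cycle exists and is safe, contrary to Lemma 2.4.

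To prove the claim, differentiate each edge equation with respect to $\xi$:

$$
\nabla\Delta_v-s_e\nabla\Delta_u=\rho_e.\tag{B.1}
$$

Here $u$ is the wave or row to which the equation belongs, and $s_e\ne0$ is the slope at $\tilde\xi$. The vector $\rho_e$ is the gradient of $\phi$, $\psi_c$ or $\psi_d$ at fixed $\delta$, and is zero for the other edges. It involves only the parameters of $u$. For $\delta\ne0$, (2.2) and (2.4) give

$$
\partial_d\psi_c\ne0,\qquad \partial_c\psi_d\ne0,\qquad \partial_b\phi\ne0,\qquad
\frac{\partial_g\phi}{\partial_\delta\phi}=-\frac{\delta m_0}{1+gm_0}.\tag{B.2}
$$

Regard the left sides of (B.1) as linear forms in the vertex variables. Because $\tilde\xi$ is generic, they are independent on a tree, on a tree with one half-edge, and on a connected graph with one cycle and no half-edge. In the last two cases they determine every $\nabla\Delta_v$ as a linear combination of the corresponding $\rho_e$.

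Call a minimal counterexample to the claim a *circuit*. A circuit $D$ has exactly one more edge than vertices, and every vertex has degree at least two in it. Its left sides have a linear dependence, while those of any proper subset do not. Hence at each point of $U$,

$$
\sum_{e\in D}\omega_e\rho_e=0,\qquad\text{with every }\omega_e\ne0.\tag{B.3}
$$

We shall use the following observation twice.

**(∗)** *A circuit cannot contain a path block–$R$–$g$–$R'$–block whose three inner vertices have degree two, if this $g$ belongs to no other row or wave of the circuit.*

Indeed, let $\omega,\omega'$ be the weights of the two block edges. Cancellation of the left sides at the three inner vertices gives

$$\omega\,\partial_\delta\phi_R+\omega'\partial_\delta\phi_{R'}=0.$$

The $g$-coordinate of (B.3) gives the same equation with $\partial_g$ in place of $\partial_\delta$. By (B.2), the rows have equal $m_0$. By genericity they share $a$ and $b$, so $R=R'$, which is impossible.

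### B.3. Proof of the claim

Let $H$ be the subgraph of moved rows, blocks and $g$-vertices. Suppose that a circuit exists. Choose one, $D$, with the fewest waves. Let $W$ be its set of waves and $k=|W|$.

*Step 1: $k\ge1$.* Otherwise $D\subset H$, and the sum of $\deg v-2$ over $D$ is two. By (∗), every $g$-vertex of $D$ has degree at least three. There is at least one such vertex, so every block has degree at most three.

By (B.2) and (B.3), every row of $D$ shares $b$ with another row of $D$. Thus all rows of $D$ at one block share $b$. Any cycle of $D$ is then of kind (S2), contrary to Lemma 2.4.

It follows that each component of $H$ has at most one cycle.

*Step 2: each $d$-vertex and each moved $c$-vertex of a wave in $W$ belongs to at least two waves of $W$.* Suppose the $d$-vertex of $w$ belongs to no other. Its edge is not in $D$, so the $c$-edge of $w$ is. The parameter $d$ then occurs in exactly one term of (B.3), contrary to (B.2). The argument for a moved $c$-vertex is symmetric.

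*Step 3: no tree component of $H$ contains the row of exactly one wave of $W$.* Suppose $w$ is such a wave. Since $D$ has no leaves, it uses neither that tree nor the row edge of $w$. So $w$ has degree two in $D$.

Deleting $w$ and its two edges leaves as many independent equations as vertices. None of them involves the parameter $b$ of $w$. Hence $\psi_c$ and $\psi_d$ of $w$ do not depend on that parameter, contrary to Lemma B.1.

*Step 4: $k=2$ or $k=4$.* For $W'\subset W$, let $n(W')$ be the total number of $d$-vertices, moved $c$-vertices and tree components of $H$ met by the waves of $W'$. Take all edges of these waves and all components of $H$ that they meet. In this graph, edges outnumber vertices by $2|W'|-n(W')$.

Minimality of $k$ makes this number nonpositive when $|W'|=k-1$. By Steps 2 and 3, $k\ge2$ and

$$
2(k-1)\le n(W)\le3\lfloor k/2\rfloor .
$$

So $k=2$ or $k=4$. When $k=4$, equality holds. Then the $d$-vertices, the moved $c$-vertices and the tree components each divide $W$ into two pairs.

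*Step 5: the structure of $W$.* We show two things. First, the $c$- and $d$-edges of $W$ form disjoint cycles of moved vertices. Second, some component of $H$ contains the rows of exactly two waves $w_1,w_2\in W$, and these rows lie in different blocks.

Let $k=4$. The first assertion follows from Step 4. If each of the two pairs determined by $H$ lay within one block, the $d$-edges would complete a cycle of kind (S1). This proves the second assertion.

Let $k=2$, with $W=\{w_1,w_2\}$. The waves share $d$. They lie in different blocks, since otherwise there is a cycle of kind (S1).

If either $c$-vertex is unmoved, both are, by Step 2. The half-edge of $w_1$ then shows that the common $\psi_d$ does not depend on the $b$ of $w_2$. Also $\psi_c=0$ at $w_2$. This contradicts Lemma B.1, so the waves share a moved $c$.

If their rows lie in different components of $H$, each component has a cycle, by Step 3. The component of $w_1$ then shows that $\delta_{w_1}$, and hence the common $\psi_c$ and $\psi_d$, do not depend on the $b$ of $w_2$. This again contradicts Lemma B.1.

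*Step 6: one of $w_1,w_2$ has a displacement depending only on its own parameters.* Let $\Pi$ be a shortest path in $H$ between their rows $R_1$ and $R_2$. Add $\Pi$ and the two row edges to the cycles of Step 5. The result has more edges than vertices, so it contains a circuit $D'$. This circuit must contain the whole added path.

The path $\Pi$ has a $g$-vertex, since the two blocks differ. Suppose this vertex is adjacent to neither end. As $\Pi$ is shortest, it is not the $g$ of $w_1$ or $w_2$. Any other wave of $W$ lies in another component of $H$. This contradicts (∗).

After relabelling, $\Pi$ therefore leaves $R_1$ through its $g$-vertex. As $\Pi$ is shortest, it avoids the block of $R_1$. So the parameters $a,b$ of $w_1$ occur in (B.3) for $D'$ only through the $c$- and $d$-edges of $w_1$. At least one of these edges is in $D'$. Hence $J=0$ at $w_1$ throughout $U$.

By Lemma B.2, $\delta_{w_1}$ is a root of a nonzero polynomial whose coefficients involve only the five parameters of $w_1$. Its derivatives in all other parameters therefore vanish.

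*Step 7: contradiction.* Consider the cycle of Step 5 through $w_1$. If it contains $w_2$, put $w=w_2$. Otherwise it has exactly two waves, and we let $w$ be the other one. In either case, no other wave on this cycle lies in the block of $w$.

Deleting $w$ leaves a path that contains $w_1$ and both the $c$- and the $d$-vertex of $w$. By Step 6 and (B.1), no displacement on this path depends on the $b$ of $w$. This contradicts Lemma B.1. The claim, and with it Theorem 2.1, is proved. ∎

## References

Beppu, K. and Morikawa, K. (2023). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* **33**, 549–563.

Diggle, P. and Kenward, M. G. (1994). Informative drop-out in longitudinal data analysis. *Appl. Statist.* **43**, 49–93.

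Hendrickson, B. (1992). Conditions for unique graph realizations. *SIAM J. Comput.* **21**, 65–84.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum.

Ma, W.-Q., Geng, Z. and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *J. Multivariate Anal.* **87**, 24–45.

Machin, D., Farley, T., Busca, B., Campbell, M. and d'Arcangues, C. (1988). Assessing changes in vaginal bleeding patterns in contracepting women. *Contraception* **38**, 165–179.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* **111**, 1673–1683.

Molenberghs, G., Kenward, M. G. and Lesaffre, E. (1997). The analysis of longitudinal ordinal data with nonrandom drop-out. *Biometrika* **84**, 33–44.

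Morikawa, K. and Kano, Y. (2014). Identification problem for the analysis of binary data with non-ignorable missing. arXiv:1405.3380.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. arXiv:2004.04872.

Saxe, J. B. (1979). Embeddability of weighted graphs in $k$-space is strongly NP-hard. In *Proc. 17th Allerton Conference*, 480–489.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. *J. Amer. Statist. Assoc.* **94**, 1096–1120.

Wang, Y., Liu, Y. and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.

Zaslavsky, T. (1991). Biased graphs. II. The three matroids. *J. Combin. Theory Ser. B* **51**, 46–72.

Zubia, M. and Jansen, N. (2026). On the computational complexity of hidden Markov model identification. arXiv:2610.09104.
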